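\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Weyl--Heisenberg ensembles:\\ the least number variance in large domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number variance of a Weyl--Heisenberg ensemble with a well-localized window grows like the surface area of the observation ball. We ask how small the variance can be when the window and the shape of the domain both vary. We prove that, once the volume exceeds a threshold depending only on the dimension, the minimum is exactly the variance of the Ginibre ensemble in a ball of that volume. It is attained only by Gaussian windows with matching ellipsoids, and the excess variance controls the squared distance to these pairs, with the optimal order. No decay of the window and no regularity of the domain are assumed. For domains of any finite volume we prove a weaker explicit bound, which in the plane reads $\V[\X(\Omega)]\ge|\Omega|/\sqrt{1+\pi|\Omega|}$. As an application, in large planar domains the fluctuations in all higher Landau levels exceed the minimum by a uniform amount of surface order.
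\end{abstract}

\noindent{\it Keywords\/}: Weyl--Heisenberg ensemble, hyperuniformity, isoperimetric inequality, Ginibre ensemble, Landau levels.

\section{Introduction}

A point process in $\R^d$ is hyperuniform if the variance of the number of its points in the ball $D_R$ of radius $R$ is $o(R^d)$. When this variance has the order $R^{d-1}$, its size serves to rank systems by how strongly they suppress density fluctuations \cite{TS}. It is then natural to ask which system of a given family fluctuates least.

The Weyl--Heisenberg (WH) ensembles $\X_g$ form a family of determinantal processes of intensity one in $\R^d$, $d=2m$, indexed by a window $g\in L^2(\R^m)$ of norm one. The standard Gaussian $\varphi$ gives the Ginibre ensemble, and the other Hermite functions give the higher Landau levels. Abreu, Pereira, Romero and Torquato \cite{APRT} proved that $\V[\X_g(D_R)]\asymp R^{d-1}$ as $R\to\infty$, under a decay condition on $g$ and with constants depending on $g$. They also pointed out that these processes can be anisotropic. For such a process the ball has no privileged role, so a comparison between ensembles should allow every shape of domain.

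In this paper we replace the lower bound of \cite{APRT} by a sharp isoperimetric inequality. We show that there is $R_0$, depending only on $d$, such that
\begin{equation}\label{intro}
\V[\X_g(\Omega)]\ \ge\ \V[\X_\varphi(D_R)]\qquad\text{whenever }\|g\|_2=1,\quad|\Omega|=|D_R|,\quad R\ge R_0 .
\end{equation}
There is no error term. In the same range we find all cases of equality and prove stability in the pair $(g,\Omega)$, with the optimal exponent and the optimal power of $R$ (Theorem \ref{main}). We do not know whether the restriction $R\ge R_0$ can be removed. For every $R>0$ we prove an explicit lower bound whose ratio to the right side of \eqref{intro} tends to one both as $R\to0$ and as $R\to\infty$ (Theorem \ref{explicit}).

Asymptotic constants are known for particular windows \cite{Shirai,MKS}. For a fixed isotropic process and the dilates of a fixed set of finite perimeter, see \cite{ALMO}. The results closest to \eqref{intro} let only one of its two variables move, and hold for every $R$. Nicola and Riccardi \cite{NR} treat $g=\varphi$ and arbitrary $\Omega$, in the language of Hilbert--Schmidt norms of localization operators. They also prove stability, with a coefficient that is exponentially small in $R^2$. Gr\"ochenig and Nicola \cite{GN}, building on Lieb and Ostrover \cite{LO}, prove that $\varphi$ maximizes the concentration of the ambiguity function $|V_gg|^2$ on every centered ball. Integrating over the radius gives \eqref{intro} for $\Omega=D_R$ and arbitrary $g$.

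These two results cannot be chained. Symmetrizing $\Omega$ also symmetrizes $|V_gg|^2$, so one would need the concentration inequality of \cite{GN} for arbitrary sets in place of balls. That inequality is false, even for windows arbitrarily close to $\varphi$ \cite[Proposition 5.1]{GN}. Our main step is to bound its failure, integrated over all radii, by a multiple of $\|g-\varphi\|_2^2$ (Lemma \ref{tails}). Lieb's inequality \cite{Lieb} shows that Gaussian averages over the radius gain an amount of the same order. For large $R$ the average that computes the variance is close to a Gaussian one, and the gain prevails.

Section \ref{sec:wh} recalls the ensembles. Section \ref{sec:var} treats the dependence of the variance on the domain, and Section \ref{sec:tf} its dependence on the window. Section \ref{sec:main} contains the main results and their application to Landau levels, and Section \ref{sec:con} concludes.

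\section{Weyl--Heisenberg ensembles and the Ginibre ensemble}\label{sec:wh}

Throughout, $d=2m$, $\omega_n$ is the volume of the unit ball of $\R^n$, and $\|\cdot\|$ is the $L^2$ norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. Radial functions are identified with their profiles, and $x_\pm=\max(\pm x,0)$.

For $z=(x,\xi)\in\R^d$ and $f,g\in L^2(\R^m)$, put
\[
\pi(z)g(t)=e^{2\pi i\xi\cdot t}g(t-x),\qquad V_gf(z)=\langle f,\pi(z)g\rangle,\qquad A(f,g)(z)=e^{\pi ix\cdot\xi}V_gf(z).
\]
We use the following standard facts \cite[Chapter 3]{Gro}:
\begin{equation}\label{moyal}
\|A(f,g)\|_\infty\le\|A(f,g)\|=\|f\|\,\|g\|,\qquad A(g,f)(z)=\overline{A(f,g)(-z)}.
\end{equation}
Moreover, for $\varphi(t)=2^{m/4}e^{-\pi|t|^2}$, the function $e^{\pi|z|^2/2}A(f,\varphi)(z)$ is entire in $x-i\xi$. It is the Bargmann transform of $f$, and it is identically $1$ when $f=\varphi$.

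\begin{definition}
A \emph{window} is any $g\in L^2(\R^m)$ with $\|g\|=1$. The \emph{WH ensemble} $\X_g$ is the determinantal process in $\R^d$ with kernel $K_g(z,w)=\langle\pi(w)g,\pi(z)g\rangle$.
\end{definition}

The kernel is continuous and represents an orthogonal projection, so the process exists without any decay assumption \cite{Sos}. We have $|K_g(z,w)|^2=u_g(z-w)$, where
\[
u_g=|V_gg|^2
\]
is a probability density. We call $\X_\varphi$ the Ginibre ensemble in every dimension, and write
\[
u_0(z)=u_\varphi(z)=e^{-\pi|z|^2},\qquad \sigma_0^2(R)=\V[\X_\varphi(D_R)].
\]

Let $\G$ be the set of \emph{Gaussian windows}, those of the form $e^Q$ with $Q$ a complex quadratic polynomial. Every $G\in\G$ equals $\mathcal U\varphi$, where the unitary $\mathcal U$ is composed of a normalized linear change of variables, a translation, and multiplication by $e^{iq}$ with $q$ a real polynomial of degree at most two. Such an operator maps $\G$ onto itself. A change of variables gives a matrix $S$ with
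\begin{equation}\label{cov}
\det S=1,\qquad u_{\mathcal Ug}=u_g\circ S^{-1}\quad\text{for every window }g.
\end{equation}
The ellipsoids \emph{matching} $G$ are the translates of
\[
E_{G,R}=\{u_G>e^{-\pi R^2}\}=SD_R .
\]

\section{Number variance and rearrangements}\label{sec:var}

\subsection{The number variance as a nonlocal perimeter}

For $0\le k\in L^1(\R^d)$ and a Borel set $\Omega$ of finite measure, let
\[
P_k(\Omega)=\int_\Omega\int_{\Omega^c}k(z-w)\,dw\,dz=|\Omega|\int k-\int_\Omega\int_\Omega k(z-w)\,dw\,dz .
\]
The two-point intensity of $\X_g$ is $1-u_g(z-w)$, so
\begin{equation}\label{var}
\V[\X_g(\Omega)]=P_{u_g}(\Omega).
\end{equation}
By \eqref{cov}, the pairs $(g,\Omega)$ and $(\mathcal Ug,S\Omega)$ have the same variance.

Let $k^*$ be the symmetric decreasing rearrangement of $k$. We define the \emph{tail} of $k$ by
\[
\tau_k(r)=\int_{|z|>r}k^*(z)\,dz=\inf_{|E|=|D_r|}\int_{E^c}k .
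\]
Riesz's inequality \cite[Theorem 3.7]{LL} states that $\int f\,(k*h)\le\int f^*\,(k^**h^*)$ for nonnegative functions vanishing at infinity. Slicing the ball gives
\[
|D_R\setminus(D_R+z)|=\omega_{d-1}R^{d-1}\int_0^{|z|}\psi_R(r)\,dr,\qquad
\psi_R(r)=\Big(1-\frac{r^2}{4R^2}\Big)_+^{(d-1)/2}.
\]
Hence, if $|\Omega|=|D_R|$,
\begin{equation}\label{riesz}
P_k(\Omega)\ \ge\ P_{k^*}(D_R)=\omega_{d-1}R^{d-1}\int_0^\infty\tau_k(r)\psi_R(r)\,dr .
\end{equation}

\subsection{Gaussian kernels and asymmetric domains}

The Fraenkel asymmetry of a set with $|\Omega|=|D_R|$ is
\[
\alpha(\Omega)=\min_{a\in\R^d}\frac{|\Omega\triangle(a+D_R)|}{|\Omega|}\le2 .
\]
Fusco, Maggi and Pratelli \cite{FMP} proved that sets of finite perimeter satisfy
\begin{equation}\label{fmp}
|\partial F|\ge|\partial D_\rho|\,\big(1+c\,\alpha(F)^2\big)\qquad\text{if }|F|=|D_\rho|.
\end{equation}
We need the stability estimate of \cite{NR} with a coefficient of surface order. It is used for stability and the equality cases, but not for \eqref{intro} itself. The proof inserts \eqref{fmp} into Talenti's level set method \cite{Tal}. See \cite{GNR} and its references for recent sharp estimates based on the asymmetry of level sets.

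\begin{lemma}\label{shape}
Let $k(z)=ae^{-b|z|^2}$ with $a,b>0$. There are $c,R_1>0$, depending on $d,a,b$, such that
\[
P_k(\Omega)\ge P_k(D_R)+cR^{d-1}\alpha(\Omega)^2\qquad\text{whenever }|\Omega|=|D_R|,\ R\ge R_1.
\]
\end{lemma}

\begin{proof}
Let $p_t$ be the kernel of $e^{t\Delta}$. By scaling we may take $k=p_3$. Suppose that
\[
\mathcal D:=P_k(\Omega)-P_k(D_R)\le\kappa^2R^{d-1},\qquad 0<\kappa\le1 .
\]
Since $\alpha\le 2$, it suffices to show that $\alpha(\Omega)\le C\kappa$.

\emph{Step 1: two integral bounds.} For $1\le t\le3$ let $v_t=p_t*1_\Omega$ and $b_t=p_t*1_{D_R}$. The function $v_t$ is positive, real analytic and tends to zero at infinity. Its level sets and its critical set are therefore null. Let $F_{\rho,t}$ be its superlevel set of measure $|D_\rho|$. For $1\le t\le2$ put
\[
\zeta(\rho,t)=\int_{D_\rho}b_t-\int_{F_{\rho,t}}v_t,\qquad M(t)=\int v_t^*\,b_{3-t},\qquad M_0=\int b_t\,b_{3-t}=\int_{D_R}b_3 .
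\]
Riesz's inequality gives $\zeta\ge0$ and $M(t)\ge\int_\Omega v_3=M_0-\mathcal D$. By the layer cake formula,
\begin{equation}\label{zeta}
0\le\int_0^\infty\zeta(\rho,t)\,|b_{3-t}'(\rho)|\,d\rho=M_0-M(t)\le\mathcal D .
\end{equation}
Rearrangement contracts $L^p$ distances and does not increase Lipschitz constants \cite{Bae}. Thus $M$ is Lipschitz and $|(v_t^*)'|\le C$.

Let $t\in(1,2)$ be a point of differentiability of $M$. The differentiable function
\[
s\longmapsto\int_0^\infty|b'_{3-s}(\rho)|\Big(\int_{F_{\rho,t}}v_s\Big)d\rho
\]
lies below $M$ and touches it at $s=t$. Consequently
\[
M'(t)=\int_0^\infty|b'_{3-t}(\rho)|\Big(\int_{F_{\rho,t}}\Delta v_t\Big)d\rho-\int v_t^*\,\Delta b_{3-t}.
\]
The critical values of $v_t$ form a null set by Sard's theorem. Its preimage is null by the coarea formula, because the critical set is null. So $v_t^*(\rho)$ is a regular value for almost every $\rho$, and integration by parts yields
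\[
-M'(t)=\int_0^\infty|b_{3-t}'(\rho)|\Big(\int_{\partial F_{\rho,t}}|\nabla v_t|-|\partial D_\rho|\,|(v_t^*)'(\rho)|\Big)d\rho .
\]
At a regular value, the coarea formula gives $|(v_t^*)'(\rho)|\int_{\partial F_{\rho,t}}|\nabla v_t|^{-1}=|\partial D_\rho|$. By Cauchy--Schwarz,
\[
\int_{\partial F_{\rho,t}}|\nabla v_t|\ge\frac{|\partial F_{\rho,t}|^2}{|\partial D_\rho|}\,|(v_t^*)'(\rho)| .
\]
Using \eqref{fmp} and $M(1)-M(2)\le\mathcal D$, we obtain
\begin{equation}\label{asym}
\int_1^2\int_0^\infty|b'_{3-t}(\rho)|\,|(v_t^*)'(\rho)|\,\rho^{d-1}\alpha(F_{\rho,t})^2\,d\rho\,dt\le C\mathcal D .
\end{equation}

\emph{Step 2: choice of a level set.} By Plancherel's theorem $P_{p_t}(\Omega)$ increases with $t$. Hence
\[
\|v_t^*-1_{D_R}\|_1\le\|v_t-1_\Omega\|_1=2P_{p_t}(\Omega)\le2P_k(\Omega)\le CR^{d-1}.
\]
So there is $K=K(d)$ such that $v_t^*(R-K)\ge\frac34$ and $v_t^*(R+K)\le\frac14$ when $R\ge2K$.

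As $\rho\to\infty$, the radial derivative of $p_s*1_{D_\rho}$ at $\rho+x$ tends to the half-space value $-(4\pi s)^{-1/2}e^{-x^2/4s}$, uniformly for bounded $x$ and $1\le s\le2$. Thus, for large $\rho$,
\begin{equation}\label{slope}
(p_s*1_{D_\rho})'(r)\le-c\qquad\text{if }|r-\rho|\le K+1,\quad1\le s\le2 .
\end{equation}
The measure $|(v_t^*)'(\rho)|\,d\rho\,dt$ on $[R-K,R+K]\times[1,2]$ has bounded density and mass at least $\frac12$. By \eqref{zeta}--\eqref{slope}, the integral of $\zeta+R^{d-1}\alpha(F_{\rho,t})^2$ against it is at most $C\mathcal D$. We can therefore fix $(\rho,t)$ in this rectangle such that, with $F=F_{\rho,t}$ and after translating $\Omega$,
\[
\zeta:=\zeta(\rho,t)\le C\kappa^2R^{d-1},\qquad|F\triangle D_\rho|\le C\kappa R^d .
\]

\emph{Step 3: return to $\Omega$.} Let $f=p_t*1_F$ and $f_0=p_t*1_{D_\rho}$. Then $\|f-f_0\|_{W^{1,1}}\le C\kappa R^d$. For every set $E$ with $|E|=|\Omega|$, Riesz's inequality gives
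\begin{equation}\label{near}
\int_Ef\le\int_{D_R}f_0=\int_{D_\rho}b_t=\zeta+\int_Fv_t=\zeta+\int_\Omega f .
\end{equation}
Put $\ell(z)=\min(1,||z|-R|)$ and $h=\min(1,\kappa R)$. By \eqref{slope} and monotonicity, $|f_0(z)-f_0(R)|\ge2c_0\ell(z)$ for some $c_0=c_0(d)>0$. We claim that
\[
B=\{\ell<h\}\cup\{|f-f_0|>c_0\ell\}
\]
has measure at most $C\kappa R^d$. This is clear for $\{\ell<h\}$. For the part of $B$ where $\ell=1$ it follows from Chebyshev's inequality. On the ray with direction $\nu$, the remaining part has length at most
\[
C\sup_{|r-R|\le1}|f-f_0|(r\nu)\le C\int_{R-1}^{R+1}\big(|f-f_0|+|\nabla(f-f_0)|\big)(r\nu)\,dr .
\]
Integration in polar coordinates proves the claim.

Off $B$, we have $f\ge f_0(R)+c_0h$ inside $D_R$ and $f\le f_0(R)-c_0h$ outside. Suppose that $\mu=|\Omega\setminus D_R|-|B|$ is positive. Form $E$ from $\Omega$ by exchanging a subset of $\Omega\setminus(D_R\cup B)$ of measure $\mu$ for a subset of $D_R\setminus(\Omega\cup B)$ of the same measure. Then \eqref{near} gives $2c_0h\mu\le\zeta$. In all cases,
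\[
|\Omega\setminus D_R|\le|B|+C\zeta/h\le C\kappa R^d .\qedhere
\]
\end{proof}

\section{Time-frequency analysis of the window}\label{sec:tf}

\subsection{Lieb's inequality}

Lieb's inequality (\cite{Lieb}, \cite[Theorem 3.3.2]{Gro}) gives, for every window,
\begin{equation}\label{lieb}
\int u_g^p\le\int u_0^p=p^{-m},\qquad p\ge1 .
\end{equation}
Put
\[
\gamma(g)=2^m\int u_g^2\in(0,1],\qquad\delta(g)=\inf_{G\in\G}\|g-G\| .
\]
We need a stable form of the case $p=2$. This case is also the sharp bound for the Gowers norm $U^3$ \cite{ET}, whose qualitative stability is due to Neuman \cite{Neu}. Closely related quantitative estimates are Christ's sharpened Hausdorff--Young inequality \cite{Christ} and the recent tests for bosonic Gaussian states \cite{BCWW,Iyer,Rad}. We claim no priority for the following lemma, and prove it in the form we need. Its descent on an array of copies is in the spirit of \cite{GGMT}.

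\begin{lemma}\label{stab}
The set $\G$ is closed, and $1-\gamma(g)\ge c\,\delta(g)^2$ for every window $g$.
\end{lemma}

\begin{proof}
Let $\mathsf U$ be the orthogonal $4\times4$ matrix given by $(\mathsf Ut)_j=\frac12(t_1+\dots+t_4)-t_j$. The unitary operator $UF=F\circ\mathsf U$ on $L^2(\R^m)^{\otimes4}$ commutes with permutations of the factors. Plancherel's theorem in $\xi$ gives
\[
\int u_g^2=\|g\|_{U^3}^8:=\int_{(\R^m)^4}\prod_{\nu\in\{0,1\}^3}\mathcal C^{|\nu|}g(t+\nu_1h_1+\nu_2h_2+\nu_3h_3)\,dt\,dh,
\]
where $\mathcal C$ is complex conjugation. Take the four vertices with $|\nu|$ even as new variables $t_j$. The Jacobian is $2^m$, and the vertex opposite to $t_j$ is $(\mathsf Ut)_j$. Therefore
\[
\gamma(g)=\langle Ug^{\otimes4},g^{\otimes4}\rangle,\qquad\eps(g):=\|Ug^{\otimes4}-g^{\otimes4}\|=\sqrt{2(1-\gamma(g))}.
\]
The Gowers--Cauchy--Schwarz inequality \cite{Gow,ET} bounds the same integral, with eight possibly different functions, by the product of their $U^3$ norms. For a second window $f$ it gives $|\langle Ug^{\otimes4},f^{\otimes4}\rangle|\le\sqrt{\gamma(g)\gamma(f)}\le\sqrt{\gamma(g)}$. Hence
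\begin{equation}\label{gcs}
\|Ug^{\otimes4}-f^{\otimes4}\|^2\ge2-2\sqrt{\gamma(g)}\ge\tfrac12\eps(g)^2 .
\end{equation}
These formulas pass from Schwartz functions to $L^2$ by continuity.

\emph{Step 1: $\eps(g)=0$ if and only if $g\in\G$.} Gaussian windows have $\gamma=1$ by \eqref{cov}. Conversely, let $\eps(g)=0$, and let $F$ be the Fourier transform of $g\varphi$. Then $F$ is entire and $UF^{\otimes4}=F^{\otimes4}$. Choose $a\in\R^m$ with $F(a)\ne0$. Evaluation at $(a+\xi,a,a,a)$ gives
\[
F(a+\xi)F(a)^3=F(a-\xi/2)F(a+\xi/2)^3 .
\]
The homogeneous Taylor term $f_n$ of degree $n\ge1$ of $\log F(a+\xi)$ thus satisfies $f_n=2^{-n}(3+(-1)^n)f_n$, so it vanishes for $n\ge3$. Hence $F$ is a square integrable exponential of a quadratic polynomial, and $g\in\G$. Since $\eps$ is continuous, $\G$ is closed.

\emph{Step 2: a corrected window.} Write $\eps=\eps(g)$. Below, error terms are measured in norm and have absolute constants. For a set $I$ of tensor factors, let $\Pi_I$ project onto $g^\perp$ in the factors of $I$ and onto $\mathbb Cg$ in the others. By permutation symmetry,
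\[
Ug^{\otimes4}=\gamma(g)\,g^{\otimes4}+(v\otimes g\otimes g\otimes g+\dots+g\otimes g\otimes g\otimes v)+e(g),
\]
where $v\perp g$ and $e(g)=\sum_{|I|\ge2}\Pi_IUg^{\otimes4}$. Both $\|v\|$ and $\eta(g):=\|e(g)\|$ are at most $\eps$. Put $g'=(g+v)/\|g+v\|$. Then
\begin{equation}\label{corr}
\|g'-g\|\le\eps,\qquad\eps(g')\le9\eps,\qquad Ug^{\otimes4}=g'^{\otimes4}+e(g)+O(\eps^2).
\end{equation}
By \eqref{gcs} with $f=g'$, there is $\eps_0>0$ such that
\begin{equation}\label{equiv}
\eta(g)\le\eps(g)\le2\eta(g)\qquad\text{if }\eps(g)\le\eps_0 .
\end{equation}

\emph{Step 3: a symmetry of sixteen copies.} Arrange sixteen factors in a $4\times4$ array, indexed by $\mathbb F_2^2\times\mathbb F_2^2$. Let $U_r$ apply $U$ in every row and $U_c$ apply it in every column. Put
\[
\Psi=U_cU_r\,g^{\otimes16}=g^{\otimes16}\circ\mathsf W,\qquad\mathsf W=\mathsf U\otimes\mathsf U .
\]
The entries are $\mathsf W_{x,y}=\frac14(-1)^{q(x+y)}$, where $q(x)=x_1+x_2+x_1x_2+x_3+x_4+x_3x_4$. The form $\beta(x,y)=q(x+y)+q(x)+q(y)$ is symplectic. Let $\Gamma$ be the group of maps $\sigma x=Lx+a$ with $L$ linear and preserving $\beta$. It is doubly transitive, since the symplectic group is transitive on nonzero vectors.

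For such $L$ the function $q(Lx)+q(x)$ is linear, so it equals $\beta(x,b)$ for some $b$. Then $q(Lx)=q(x+b)+q(b)$. Since $\sum_x(-1)^{q(x)}=4\neq0$, summing signs shows that $q(b)=0$. Thus $\mathsf W_{\sigma x,\sigma y}=\mathsf W_{x+b,y}$. Permuting the variables by $\sigma$ therefore permutes the linear forms $(\mathsf Wt)_x$, and $\Psi$ is $\Gamma$-invariant.

\emph{Step 4: contraction.} Let $Y$ be the sum, over the four rows, of the tensor with $e(g)$ in that row and $g$ elsewhere. Let $X$ be the analogous sum over columns, formed with $\sum_{|I|\ge2}\Pi_Ie(g')=e(g')+O(\eps^2)$. Both sums are orthogonal, so
\[
\|Y\|=2\eta(g),\qquad\|X\|=2\eta(g')+O(\eps^2).
\]
Apply \eqref{corr} to $g$ in the rows and then to $g'$ in the columns. With $g''=(g')'$, this gives
\[
Z:=\Psi-g''^{\otimes16}=X+U_cY+O(\eps^2).
\]
Let $\Pi^1$ be the sum of the $\Pi_I$ with $|I|\ge2$ and $I$ inside one column. Let $\Pi^2$ be the sum of the $\Pi_I$ with $I$ meeting at least two columns. Then $\Pi^1X=X$, $\Pi^2Y=Y$ and $\Pi^1\Pi^2=0$.

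The operator $\Pi^2$ is a polynomial in the four column projections onto $g^{\otimes4}$. Each of these commutes with $U_c$ up to $O(\eps)$, because $\|Ug^{\otimes4}-g^{\otimes4}\|=\eps$. It follows that
\[
\Pi^1Z=X+O(\eps^2),\qquad\Pi^2Z=U_cY+O(\eps^2).
\]
By Step 3, $\|\Pi_{\sigma I}Z\|=\|\Pi_IZ\|$ for $\sigma\in\Gamma$. If $|I|\ge2$, double transitivity shows that $\sigma I$ lies in one column for at most a fraction $3/15$ of all $\sigma$. Averaging over $\Gamma$ gives
\[
\|\Pi^1Z\|^2\le\tfrac15\big(\|\Pi^1Z\|^2+\|\Pi^2Z\|^2\big).
\]
Hence $\eta(g')\le\frac12\eta(g)+O(\eps^2)$. By \eqref{equiv}, after decreasing $\eps_0$, we have $\eta(g')\le\frac34\eta(g)$ whenever $\eps(g)\le\eps_0$.

\emph{Step 5: iteration.} Suppose that $\eps\le\eps_0/18$, and put $g_0=g$, $g_{n+1}=g_n'$. We claim that $\eta(g_n)\le(\frac34)^n\eps$ and $\eps(g_n)\le2(\frac34)^n\eps$. If this holds for $n$, then $\eps(g_{n+1})\le18\eps\le\eps_0$ by \eqref{corr}, so Step 4 and \eqref{equiv} give it for $n+1$. Thus $g_n$ converges to a window within $8\eps$ of $g$, and the limit is Gaussian by Step 1. So $\delta(g)\le8\eps$. If $\eps>\eps_0/18$, then $\delta(g)\le2\le C\eps$.
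\end{proof}

Since $\G$ is closed, one of the operators in \eqref{cov} brings any window to the position
\begin{equation}\label{normal}
\|g-\varphi\|\le2\delta(g).
\end{equation}
This changes neither $\delta(g)$ nor $\tau_{u_g}$.

\subsection{Tails of the ambiguity function}

The counterexample in \cite{GN} shows that $\tau_{u_g}-\tau_{u_0}$ can be negative. The next lemma bounds its negative part. The parameter $\theta$ will let us set aside part of the kernel for use with Lemma \ref{shape}.

\begin{lemma}\label{tails}
Let $g$ be a window, $\delta=\|g-\varphi\|$ and $0\le\theta\le\frac14$. Put
\[
f=(u_g-\theta u_0^2)_+,\qquad f_0=u_0-\theta u_0^2,\qquad H_\theta=\tau_f-\tau_{f_0}.
\]
Then
\[
\int_0^\infty H_\theta(r)_-\,(1+r)\,dr\le C\delta^2,\qquad\text{and}\qquad H_0(r)\le8\delta^2\quad\text{for all }r>0 .
\]
\end{lemma}

\begin{proof}
Let $h=g-\varphi$ and
\[
W=A(g,g)-\sqrt{u_0}=A(h,g)+A(\varphi,h),\qquad y=2\sqrt{u_0}\,\re W .
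\]
Then $u_g=u_0+y+|W|^2$, and $\|W\|,\|W\|_\infty\le2\delta$ by \eqref{moyal}.

Although $y$ is of first order in $\delta$, its radial averages are of second order. Indeed, by the mean value property of the Bargmann transform, the mean of $A(h,\varphi)+A(\varphi,h)$ over a centered sphere is $2\re\langle h,\varphi\rangle\sqrt{u_0}=-\delta^2\sqrt{u_0}$. By Cauchy--Schwarz,
\begin{equation}\label{mean}
\Big|\int_{|z|>r}y\Big|=2\Big|\int_{|z|>r}\sqrt{u_0}\,\big(\re A(h,h)-\delta^2\sqrt{u_0}\big)\Big|\le4\delta^2\,\tau_{u_0}(r)^{1/2}.
\end{equation}
In particular $H_0(r)\le\int_{|z|>r}(u_g-u_0)\le8\delta^2$.

For the lower bound, fix $r$ and put $\lambda=f_0(r)$. We have $\tau_f(r)\ge\int\min(f,\lambda)-\lambda|D_r|$. Equality holds when $f$ is replaced by the radially decreasing function $f_0$. Therefore
\[
H_\theta(r)\ge\int\big(\min(f,\lambda)-\min(f_0,\lambda)\big)\,dz .
\]
Since $f\ge(f_0+y)_+$, the integrand is at least
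\[
y-|y|\,1_{\{\lambda-f_0\le|y|\}}\quad\text{for }|z|>r,\qquad
-\min(|y|,\lambda)\,1_{\{f_0-\lambda\le|y|\}}\quad\text{for }|z|<r .
\]
Write $s=e^{-\pi r^2}$ and $s_0=u_0(z)$. Then $\lambda\le s$ and $|\lambda-f_0(z)|\ge\frac12|s-s_0|$. Consequently
\begin{equation}\label{lower}
H_\theta(r)\ge\int_{|z|>r}y\,dz-\int N(z,r)\,dz,
\end{equation}
where
\[
N(z,r)=|y|\,1_{\{s_0\le s\le s_0+2|y|\}}+\min(|y|,s)\,1_{\{s_0-2|y|\le s<s_0\}} .
\]

We integrate in $r$ first, using $2\pi r\,dr=|ds|/s$. The first term of $N$ contributes at most $2y^2/s_0$. The second contributes at most $4y^2/s_0$ if $|y|\le s_0/4$, and at most $2|y|\le8y^2/s_0$ otherwise. Since $y^2\le4s_0|W|^2$,
\begin{equation}\label{N}
\int_0^\infty\!\!\int N(z,r)\,dz\;2\pi r\,dr\le40\|W\|^2\le160\delta^2 .
\end{equation}

We also claim that $\int N(z,r)\,dz\le C\delta^2$ for $r\le1$. We have $N\le|y|\le4\delta$, and $N=0$ unless $|u_0(z)-s|\le8\delta$. If $16\delta\le e^{-\pi}$, this condition defines a set of measure at most $C\delta$, because $|\{u_0>s\}|=(\log\frac1s)^m/m!$ is Lipschitz on $[e^{-\pi}/2,1]$. If $16\delta>e^{-\pi}$, then $\int N\,dz\le\|y\|_1\le4\delta\le C\delta^2$. This proves the claim. Inserting it, \eqref{mean} and \eqref{N} into \eqref{lower} completes the proof.
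\end{proof}

Gaussian averages of $H_0$ always have the favorable sign. The first step below is the familiar dual form of Lieb's inequality, recalled for example in \cite{NR}.

\begin{lemma}\label{avg}
Let $g$ be a window and $H=\tau_{u_g}-\tau_{u_0}$. Then $\int_0^\infty H(r)e^{-\pi sr^2}dr\ge0$ for every $s>0$. Moreover,
\[
\int_0^\infty H(r)e^{-\pi sr^2}\,dr\ge c\,\delta(g)^2\qquad\text{for }0<s\le1 .
\]
\end{lemma}

\begin{proof}
For $t>0$ put $L(t)=\int_0^\infty H(r)e^{-\pi tr^2}2\pi r\,dr$. Since $u_g^*$ and $u_0$ have the same integral, Fubini's theorem gives
\[
tL(t)=\int(u_0-u_g^*)\,u_0^t .
\]
By H\"older's inequality with $p=1+t$, followed by \eqref{lieb},
\[
\int u_g^*u_0^t\le\Big(\int u_g^p\Big)^{1/p}\Big(\int u_0^p\Big)^{1-1/p}\le\int u_0^p .
\]
Thus $L\ge0$. For $t=1$, the first of these inequalities and Lemma \ref{stab} give
\[
L(1)\ge2^{-m}\big(1-\sqrt{\gamma(g)}\big)\ge c\,\delta(g)^2 .
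\]
We may assume \eqref{normal}. Lemma \ref{tails} then gives $|L'(t)|\le C\delta(g)^2$ for $t\ge1$. Hence $L\ge c\,\delta(g)^2$ on an interval $[1,1+c_1]$, with $c_1>0$ depending only on $d$.

Finally, $\int_s^\infty re^{-\pi tr^2}(t-s)^{-1/2}dt=e^{-\pi sr^2}$. As $H$ is bounded, we obtain
\[
\int_0^\infty H(r)e^{-\pi sr^2}dr=\frac1{2\pi}\int_s^\infty\frac{L(t)}{\sqrt{t-s}}\,dt ,
\]
and both assertions follow.
\end{proof}

\section{The least number variance of Weyl--Heisenberg ensembles}\label{sec:main}

\subsection{The sharp inequality in large domains}

For a window $g$ and a Borel set with $|\Omega|=|D_R|$, define
\[
\dist(g,\Omega)=\inf_{G\in\G,\ a\in\R^d}\Big(\|g-G\|+\frac{|\Omega\triangle(a+E_{G,R})|}{|\Omega|}\Big).
\]
The same Gaussian occurs in both terms. This quantity is unchanged by the transformations $(g,\Omega)\mapsto(\mathcal Ug,S\Omega)$ of \eqref{cov}. We can now state the main theorem.

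\begin{theorem}\label{main}
For every $d=2m$ there are $R_0,c>0$, depending only on $d$, with the following property. Let $g\in L^2(\R^m)$ have norm one, and let $\Omega\subset\R^d$ be a Borel set with $|\Omega|=|D_R|$, $R\ge R_0$. Then
\begin{equation}\label{eq:main}
\V[\X_g(\Omega)]\ \ge\ \sigma_0^2(R)+c\,R^{d-1}\dist(g,\Omega)^2 .
\end{equation}
Moreover, $\V[\X_g(\Omega)]=\sigma_0^2(R)$ if and only if $g\in\G$ and $\Omega$ is a translate of $E_{g,R}$ up to a null set.
\end{theorem}

\begin{proof}
We may assume \eqref{normal}. Write $\delta=\|g-\varphi\|$, $H=\tau_{u_g}-\tau_{u_0}$ and $\mathcal E=\V[\X_g(\Omega)]-\sigma_0^2(R)$.

\emph{Step 1: the inequality, and stability of the window.} By \eqref{var} and \eqref{riesz},
\[
\mathcal E\ge\omega_{d-1}R^{d-1}\int_0^\infty H(r)\psi_R(r)\,dr .
\]
Let $R\ge d$ and put $\chi(r)=\psi_R(r)-e^{-\pi r^2/R}$. Since $1-x\ge e^{-2x}$ on $[0,\frac14]$, for $r\le R$ we have
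\[
\psi_R(r)\ge e^{-(d-1)r^2/(4R^2)}\ge e^{-\pi r^2/R}.
\]
Together with $0\le\psi_R\le1$, this gives
\[
\int_0^\infty\chi_-\,dr\le\int_R^\infty e^{-\pi r^2/R}dr\le e^{-\pi R},\qquad
\chi_+(r)\le\min\Big(1,\frac{\pi r^2}R\Big)\le r\sqrt{\frac\pi R}.
\]
Now $H\chi\ge-H_-\chi_+-H_+\chi_-$. Lemma \ref{avg} with $s=1/R$ and Lemma \ref{tails} with $\theta=0$ yield
\[
\int_0^\infty H\psi_R\,dr\ge\big(c-CR^{-1/2}-8e^{-\pi R}\big)\delta^2 .
\]
The bracket does not depend on $g$ or on the shape of $\Omega$. Therefore, for $R\ge R_0(d)$,
\begin{equation}\label{window}
\mathcal E\ge c\,R^{d-1}\delta^2 .
\end{equation}

\emph{Step 2: stability of the domain.} Put $k=u_0^2/4$ and decompose
\[
u_g=k+f-n,\qquad f=(u_g-k)_+,\qquad n=(k-u_g)_+ .
\]
Where $n>0$ we have $|A(g,g)|\le\frac12\sqrt{u_0}$. Since $|A(g,g)-\sqrt{u_0}|\le2\delta$, this forces $u_0\le16\delta^2$. As $n\le k$, it follows that $n\le4\delta^2u_0$ everywhere. By Plancherel's theorem, with Fourier kernel $e^{-2\pi iz\cdot w}$,
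\[
P_{u_0}(\Omega)=\int|\widehat{1_\Omega}(w)|^2\big(1-e^{-\pi|w|^2}\big)dw
\le2\int|\widehat{1_\Omega}(w)|^2\big(1-e^{-\pi|w|^2/2}\big)dw=2^{m+3}P_k(\Omega).
\]
Hence
\[
\V[\X_g(\Omega)]\ge(1-2^{m+5}\delta^2)P_k(\Omega)+P_f(\Omega).
\]
By \eqref{riesz} and Lemma \ref{tails} with $\theta=\frac14$,
\[
P_f(\Omega)\ge P_{u_0-k}(D_R)-C\delta^2R^{d-1}.
\]
Increase $R_0$ so that Lemma \ref{shape} applies to $k$. If $2^{m+5}\delta^2\le\frac12$, that lemma and $P_k(D_R)\le CR^{d-1}$ give
\[
\mathcal E\ge R^{d-1}\big(c\,\alpha(\Omega)^2-C\delta^2\big).
\]
Otherwise $\alpha(\Omega)^2\le4\le C\delta^2$. In both cases, using \eqref{window},
\[
\mathcal E\ge c\,R^{d-1}\big(\delta+\alpha(\Omega)\big)^2 .
\]
This implies \eqref{eq:main}. If $\mathcal E=0$, then in the normalized position $g=\varphi$ and $\Omega$ is a ball up to a null set. The converse follows from \eqref{cov}.
\end{proof}

\begin{remark}
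The exponent $2$ and the factor $R^{d-1}$ in \eqref{eq:main} are optimal. Take $g=\varphi$ and $\Omega=S_tD_R$, where $S_t=\operatorname{diag}(e^t,e^{-t},1,\dots,1)$ and $|t|\le1$. The excess variance is
\[
\int\big(u_0(S_tz)-u_0(z)\big)\,|D_R\setminus(D_R+z)|\,dz .
\]
It is even in $t$, vanishes at $t=0$, and has second derivative $O(R^{d-1})$. So it is at most $Ct^2R^{d-1}$.

On the other hand, \eqref{moyal} gives $\|u_G-u_0\|_\infty\le4\|G-\varphi\|$ for $G\in\G$. Hence $|E_{G,1}\triangle D_1|\le C\|G-\varphi\|$. By scaling, $\dist(\varphi,\Omega)\ge c\,\alpha(\Omega)\ge c|t|$.
\end{remark}

\begin{remark}
The localization operator $V_g^*1_\Omega V_g$ has squared Hilbert--Schmidt norm $|\Omega|-\V[\X_g(\Omega)]$. For large prescribed volume, Theorem \ref{main} thus maximizes this norm over windows and domains together. In \cite{NR} the window is fixed to be $\varphi$.
\end{remark}

\subsection{An explicit bound in domains of any volume}

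Replacing $\psi_R$ by a Gaussian of the same integral gives a bound with no restriction on the size.

\begin{theorem}\label{explicit}
Let $g\in L^2(\R^m)$ have norm one, and let $\Omega\subset\R^d$ be a Borel set with $|\Omega|=|D_R|$, $R>0$. Put $s=\big(\omega_{d-1}/(2\omega_dR)\big)^2$. Then
\begin{equation}\label{eq:explicit}
\V[\X_g(\Omega)]\ \ge\ \frac{\omega_{d-1}R^{d-1}}2\sum_{j=0}^{m-1}\binom{2j}{j}\frac{4^{-j}}{(1+s)^{j+1/2}} .
\end{equation}
For $d=2$ this is $\V[\X_g(\Omega)]\ge|\Omega|/\sqrt{1+\pi|\Omega|}$.
\end{theorem}

\begin{proof}
Both $\psi_R(r)$ and $e^{-\pi sr^2}$ have integral $\omega_dR/\omega_{d-1}$ over $(0,\infty)$. On $[0,2R)$ the logarithm of their ratio is a concave function of $r^2$ that vanishes at zero. So there is $r_0$ such that $\psi_R(r)-e^{-\pi sr^2}$ is nonnegative for $r<r_0$ and nonpositive for $r>r_0$. Since $\tau_{u_g}$ is nonincreasing,
\[
\int_0^\infty\tau_{u_g}(r)\big(\psi_R(r)-e^{-\pi sr^2}\big)dr=\int_0^\infty\big(\tau_{u_g}(r)-\tau_{u_g}(r_0)\big)\big(\psi_R(r)-e^{-\pi sr^2}\big)dr\ge0 .
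\]
By \eqref{riesz} and Lemma \ref{avg},
\[
\V[\X_g(\Omega)]\ge\omega_{d-1}R^{d-1}\int_0^\infty\tau_{u_0}(r)e^{-\pi sr^2}dr .
\]
Substitute $\tau_{u_0}(r)=e^{-\pi r^2}\sum_{j<m}(\pi r^2)^j/j!$ and integrate term by term.
\end{proof}

\begin{remark}
The slicing formula of Section \ref{sec:var} and $\psi_R\le1$ recover the upper bound of \cite{APRT,AGR}:
\[
\V[\X_g(D_R)]\le\omega_{d-1}R^{d-1}\int|z|\,u_g(z)\,dz .
\]
For $g=\varphi$ the right side is $|\partial D_R|/(2\pi)$, which is also the value of the right side of \eqref{eq:explicit} with $s$ replaced by $0$. Therefore, for every $R>0$,
\[
\frac{|\partial D_R|}{2\pi}(1+s)^{-(d-1)/2}\ \le\inf_{\|g\|=1,\ |\Omega|=|D_R|}\V[\X_g(\Omega)]\ \le\ \sigma_0^2(R)\ \le\ \frac{|\partial D_R|}{2\pi}.
\]
So the least variance per unit of spherical surface tends to $1/(2\pi)$ in every dimension, and \eqref{eq:explicit} is sharp up to a factor $1+O(R^{-2})$ as $R\to\infty$. It is also asymptotically sharp as $R\to0$, since its right side is then asymptotic to $|D_R|\ge\sigma_0^2(R)$.
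\end{remark}

\subsection{Higher Landau levels}

Let $d=2$ and let $h_n$ be the $n$-th Hermite function. Then $\X_{h_n}$ is the pure polyanalytic ensemble of Landau level $n$, and
\[
u_{h_n}(z)=L_n(\pi|z|^2)^2e^{-\pi|z|^2},
\]
where $L_n$ is the Laguerre polynomial \cite{APRT}. Shirai \cite{Shirai} computed the asymptotic variance of each level in discs. The next estimate is uniform in the level and in the shape.

\begin{coro}
There are absolute constants $c,R_0>0$ such that, for every $n\ge1$ and every Borel set $\Omega\subset\R^2$ of area $\pi R^2$ with $R\ge R_0$,
\[
\V[\X_{h_n}(\Omega)]\ge\sigma_0^2(R)+cR .
\]
\end{coro}

\begin{proof}
The polynomial $L_n(x)=1-nx+\cdots$ has $n$ positive zeros, whose reciprocals add up to $n$. One of them, $x_n$, is therefore at most $1$. The function $A(h_n,h_n)$ vanishes on the circle $\pi|z|^2=x_n$.

For $G\in\G$ we have $|A(G,G)(z)|=e^{-\pi|S^{-1}z|^2/2}$ with $\det S=1$. This is at least $e^{-1/2}$ at some point of that circle. By \eqref{moyal},
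\[
2\|h_n-G\|\ge\|A(h_n,h_n)-A(G,G)\|_\infty\ge e^{-1/2}.
\]
Now apply Theorem \ref{main}.
\end{proof}

\section{Conclusions}\label{sec:con}

Among all WH ensembles and all domains of a given, sufficiently large volume, the Ginibre ensemble in a ball has the least number variance. The threshold depends only on the dimension. Above it, the minimizers are exactly the Gaussian windows with matching ellipsoids, and every other pair has an excess variance of at least $cR^{d-1}$ times its squared distance from them. Thus an anisotropic ensemble cannot improve on the Ginibre value, even in a large domain adapted to it.

Below the threshold we have proved only the explicit bound \eqref{eq:explicit}. Whether the exact inequality \eqref{intro} holds for all volumes remains open.

\end{document}
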